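# Stability of Nonholonomic Blind Source Separation under Arbitrary Changes of the Source Amplitudes

Claude

*Autonomous unpublished manuscript*

The nonholonomic learning algorithm was designed for sources whose amplitudes change rapidly or fall to zero, but its original stability analysis treats fixed source statistics. This article proves a local convergence theorem for the on-line algorithm under arbitrary bounded, nonanticipating amplitudes. We assume noiseless mixtures, amplitude-modulated independent innovations with regular densities that satisfy the classical stability condition, an activation $|y|^{r-1}\operatorname{sgn}y$ with $1\le r<2$, and sufficiently small decreasing learning rates. One neighborhood of the separating class then serves for all amplitude histories. From it, with high probability, the demixing matrix converges to a finite nonsingular limit in which every persistently active source appears in exactly one output. Two converse results are proved for two sources. Apart from the linear function, these power laws are the only odd nondecreasing activations of polynomial growth that are stable in this sense for all nongaussian two-component gaussian scale mixtures. In particular, $\tanh$ fails. For the sign activation, the critical decay of the learning rate against amplitudes that react to the algorithm is $t^{-3/5}$, so the Robbins–Monro conditions do not suffice.

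## 1 Introduction

In blind source separation, a demixing matrix is learned from linear mixtures of unknown signals. The scales of the signals cannot be identified, and most learning rules fix them by normalizing the outputs. This works badly for speech and similar signals, because the rule amplifies an output without bound when its source pauses.

Amari, Chen, and Cichocki (2000) removed the normalization by deleting the diagonal of the natural gradient update. They argued that the resulting nonholonomic algorithm tolerates rapid amplitude changes, silence, and an overestimated number of sources. They supported this by geometry and simulations, and they derived a local stability condition for fixed source statistics. The rule remains in use for on-line speech separation (e.g., "Adaptive whitening," 2026).

The property for which the rule was invented does not follow from that condition. Switching between stable systems can produce instability. A basin obtained by linearization may shrink as the ratio of two amplitudes grows. Moreover, nothing restores the scales, so they may drift forever.

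This article establishes the property near the separating class and examines its limits.

- **Convergence** (theorem 1). Take a power-law activation with $1\le r<2$ and innovations satisfying the conditions of section 2. If the initial cross talk and $\sum_t\eta_t^{(4+r)/(2+r)}$ are small, where $\eta_t$ is a nonincreasing learning rate, then the on-line algorithm converges with high probability. The constants are the same for all nonanticipating amplitudes in $[0,1]$. No stationarity, minimum dwell time, lower bound, or mutual independence of the amplitudes is needed.
- **The activation** (theorem 2). Every other odd nondecreasing nonlinear activation of polynomial growth is destabilized by periodic amplitudes for some supergaussian innovations. For $\tanh y$ and $y^3$, this happens for every innovation law with finite moments.
- **The learning rate** (theorem 3). For $r=1$, the exponent $5/3$ in theorem 1 is exact. With two sources, bounded innovations, and small nonincreasing rates satisfying $\sum_t\eta_t^{5/3}=\infty$, a faint source switched by feedback destroys stability almost surely.

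The proof of theorem 1 rests on two observations. The cross talk is dissipated in an $\ell^p$ sense, with $p=2-r/2$, whatever the amplitudes are. The additional motion caused by nonholonomicity can be absorbed by solving an oblique derivative problem on the coordinate hyperplanes. The article is purely theoretical.

## 2 Formulation and Review of Existing Stability Results

Let $n\ge2$, let $A$ be nonsingular, and let

$$x(t)=As(t),\qquad s_k(t)=\sigma_k(t)\xi_k(t),\qquad y(t)=W(t)x(t). \tag{2.1}$$

Let $\mathcal F_t$ be a filtration. The innovation vector $\xi(t)$ has a fixed law, is $\mathcal F_{t+1}$-measurable, and is independent of $\mathcal F_t$. An *envelope* is any sequence of $\mathcal F_t$-measurable vectors $\sigma(t)\in[0,1]^n$. It may therefore depend on the whole past, including $W(t)$.

The nonholonomic algorithm is

$$W(t+1)=\{I-\eta_tF[y(t)]\}W(t),\qquad F_{ii}=0,\quad F_{ij}=\varphi(y_i)y_j\quad(i\ne j). \tag{2.2}$$

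The rates $\eta_t>0$ are deterministic and nonincreasing. Through section 5 we assume the following.

**A1.** $\varphi(y)=|y|^{r-1}\operatorname{sgn}y$, where $1\le r<2$ and $\varphi(0)=0$.

**A2.** The $\xi_k$ are independent, with mean 0, variance 1, and $E|\xi_k|^{2r}<\infty$. They have bounded continuous densities $f_k$ with $f_k(0)>0$.

**A3.** $\kappa_i\kappa_j>1$ for $i\ne j$, where

$$\kappa_i=\nu_i/m_i,\qquad \nu_i=\int f_i\,d\varphi,\qquad m_i=E|\xi_i|^r. \tag{2.3}$$

Here $\nu_i=E\varphi'(\xi_i)$ for $r>1$, and $\nu_i=2f_i(0)$ for $r=1$. Thus A3 is the classical stability condition for stationary sources (Amari, Chen, & Cichocki, 1997, 2000). It holds for all nongaussian gaussian scale mixtures satisfying A2, including Laplace innovations. Indeed, if $\xi=\sqrt v\,Z$ with $Z$ standard gaussian and $Ev=1$, then $\kappa=Ev^{r/2-1}/Ev^{r/2}>1$ by Jensen's inequality. The bound 1 on the envelope is only a normalization, because $\eta F$ is unchanged by $(\sigma,\eta)\mapsto(c\sigma,c^{-r}\eta)$.

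We separate cross talk from scale by writing

$$G=WA=(I+X)\Lambda,\qquad X_{ii}=0,\qquad \Lambda=\operatorname{diag}(e^{\ell_1},\dots,e^{\ell_n}). \tag{2.4}$$

The order and scales of the sources are chosen so that $G(0)$ has unit diagonal, that is, $\ell(0)=0$. The norm $\|\cdot\|$ is the largest absolute entry, and

$$\mathcal N_a=\{G:\|X\|\le a,\ \|\ell\|\le a\}.$$

The standard stability analyses linearize the averaged equation for a fixed source law (Cardoso & Laheld, 1996; Amari et al., 1997; see Forré, 2026, for a recent rigorous account). The closest extension is that of Kawanabe and Müller (2005), who study estimating functions and the stability of natural gradient learning when the variances of the sources are dependent. Another line of work uses nonstationarity as the means of identification (Matsuoka, Ohya, & Kawamoto, 1995; Pham & Cardoso, 2001; Choi, Cichocki, & Amari, 2002). Ye, Zhu, and Zhang (2004) analyze the divergence of the ordinary natural gradient rule with too many outputs and propose a modification.

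To our knowledge, none of these works gives a basin of attraction, or convergence of $W(t)$, uniformly over amplitude histories. Such a statement calls for a common Lyapunov function, as in the theory of switched systems (Liberzon, 2003; Gurvits, Shorten, & Mason, 2007). Here it must also cover unbounded amplitude ratios, for which an output may consist mostly of interference however small $X$ is.

## 3 Derivation of a Dissipation Inequality

Put

$$q=1-r/2\in(0,1/2],\qquad p=1+q.$$

The letters $c$ and $C$ denote positive constants that depend only on $n$, $r$, and the law of $\xi$, unless stated otherwise.

**Lemma 1.** *There are continuous positive functions $\alpha_k$ on the unit sphere such that*

$$E[\varphi(g^T\xi)\xi_k]=g_k\alpha_k(g).$$

*At the $i$th coordinate vector, $\alpha_i=m_i$ and $\alpha_k=\nu_i$ for $k\neq i$.*

**Proof.** We use the zero-bias density $f_k^*(z)=E[\xi_k1\{\xi_k>z\}]$ of Goldstein and Reinert (1997). It is a bounded continuous probability density, positive at 0. Fubini's theorem gives $E[\xi_kh(\xi_k)]=\int f_k^*\,dh$ for monotone $h$ of at most linear growth.

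Let $P_{k,g}$ be the density of $g^T\xi$ after $f_k$ is replaced by $f_k^*$. Conditioning on the other innovations gives the identity, with $\alpha_k(g)=\int P_{k,g}\,d\varphi$.

Write $P_{k,g}$ as a convolution and single out a coordinate with $|g_l|\ge n^{-1/2}$. This shows that $P_{k,g}(y)$ is uniformly bounded, jointly continuous in $(g,y)$, and positive at $y=0$. For $r=1$ we have $\alpha_k=2P_{k,g}(0)$. For $r>1$, continuity follows because $\varphi'$ is locally integrable and tends to 0 at infinity. The stated values are immediate. ∎

Fix $X$ and $\sigma\in[0,2]^n$, where the scales $e^{\ell_k}$ have been absorbed into $\sigma_k$. Put $Y=I+X$ and

$$\tau_i^2=\sum_kY_{ik}^2\sigma_k^2,\qquad g_{ik}=Y_{ik}\sigma_k/\tau_i.$$

The vector $g_i=(g_{ik})_k$ has unit length. By lemma 1, the mean update is

$$\bar F_{ij}=E[F_{ij}]=\tau_i^{-2q}\sum_k\alpha_k(g_i)\,\sigma_k^2Y_{ik}Y_{jk},\qquad i\ne j. \tag{3.1}$$

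If $\tau_i=0$, then $\bar F_{ij}=0$, and all terms containing $\tau_i^{-2q}$ are read as zero.

To allow for sampling noise, we smooth the function $|z|^p$ at a scale $\delta\le1$. Define

$$\omega_\delta(z)=\min(z^q,\delta^{q-1}z)\quad(z\ge0),\qquad \psi_\delta(z)=\operatorname{sgn}(z)\,\omega_\delta(|z|),$$

with $\omega_0(z)=z^q$. The *dissipation* is

$$D=\sum_{i\ne k}d_{ik},\qquad d_{ik}=\tau_i^{-2q}\sigma_k^2|X_{ik}|\,\omega_\delta(|X_{ik}|). \tag{3.2}$$

**Lemma 2.** *There are weights $w_{ij}>0$ and a number $a_0>0$ such that, for $0<\delta\le a_0$, $\|X\|\le a_0$, and all $\sigma\in[0,2]^n$,*

$$\sum_{i\ne j}w_{ij}\psi_\delta(X_{ij})\bar F_{ij}\ge cD-C\delta, \tag{3.3}$$

$$\sum_{i\ne j}\omega_\delta(|X_{ij}|)\,|\bar F_{ij}|\le C(D+\delta). \tag{3.4}$$

**Proof.** *Choice of weights.* Put $b=(q-1)/2$ and $w_{ij}=(\kappa_i/\kappa_j)^{b/2}/m_i$. With $\lambda=(\kappa_i/\kappa_j)^{1/2}$ and $u,v\ge0$, we have

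$$\begin{aligned}
&w_{ij}u^q(\nu_iu-m_iv)+w_{ji}v^q(\nu_jv-m_ju)\\
&\quad=\lambda^b(\kappa_i-\lambda)u^p+\lambda^{-b}(\kappa_j-\lambda^{-1})v^p+\lambda^{-b-1}(\lambda u-v)\{(\lambda u)^q-v^q\}\\
&\quad\ge c(u^p+v^p).
\end{aligned} \tag{3.5}$$

The first two coefficients are positive by A3, and the third term is nonnegative.

*The terms to be bounded.* Multiply equation 3.1 by $\psi_\delta(X_{ij})$. The term $k=j$ becomes $\alpha_j(g_i)d_{ij}$. A term with $k\ne j$ has absolute value $\alpha_k(g_i)Q_{ijk}$, where

$$Q_{ijk}=\omega_\delta(|X_{ij}|)\,\tau_i^{-2q}\sigma_k^2|Y_{ik}X_{jk}|
=\omega_\delta(|X_{ij}|)\,\tau_i^{r-1}|g_{ik}|\,\sigma_k|X_{jk}|.$$

If $|X_{jk}|<\delta$, then $Q_{ijk}\le C\delta$, because $r\ge1$. We may therefore assume that $|X_{jk}|\ge\delta$ and $Q_{ijk}\ne0$.

Write $a=a_0<1$ and fix $\theta\in(0,1/2)$. Call output $i$ *clean* if $\tau_i>0$ and $\sigma_i^2\ge(1-\theta^2)\tau_i^2$. Since $z\le a^{1-q}\omega_\delta(z)$ on $[0,a]$,

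$$\tau_i^rg_{ik}^2\le a^{1-q}d_{ik},\qquad k\ne i. \tag{3.6}$$

Summing over $k$ gives

$$\tau_i^r\le\theta^{-2}a^{1-q}D\qquad\text{if $i$ is not clean.} \tag{3.7}$$

*Case 1: $j$ is clean.* We have $\omega_\delta(z)\le\{z\omega_\delta(z)\}^{q/p}$ for all $z$, and $z=\{z\omega_\delta(z)\}^{1/p}$ for $z\ge\delta$. Apply the first relation to $|X_{ij}|$ and the second to $|X_{jk}|$. Using $|g_{ik}|\le1$, we obtain

$$\begin{aligned}
Q_{ijk}&\le d_{ij}^{q/p}d_{jk}^{1/p}\Big(\frac{\tau_j}{\sigma_j}\Big)^{2q/p}\Big(\frac{\sigma_k}{\tau_i}\Big)^{2q/p}|Y_{ik}|\\
&\le(1-\theta^2)^{-q/p}\,|Y_{ik}|^{(1-q)/p}\,d_{ij}^{q/p}d_{jk}^{1/p}.
\end{aligned} \tag{3.8}$$

For $k\ne i$, this is at most $2a^{(1-q)/p}D$.

*Case 2: $j$ is not clean and $k\ne i$.* Since $2(r-1)/r\le1$, we have $\tau_i^{r-1}|g_{ik}|\le(\tau_i^rg_{ik}^2)^{(r-1)/r}$. Also $\sigma_k|X_{jk}|\le\tau_j$. Equations 3.6 and 3.7 give

$$Q_{ijk}\le a^q(a^{1-q}D)^{(r-1)/r}(\theta^{-2}a^{1-q}D)^{1/r}\le\theta^{-2}aD.$$

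*Case 3: $k=i$, and $i$ or $j$ is not clean.* We always have $Q_{iji}\le a^p\tau_i^r$. By equation 3.7, this is at most $\theta^{-2}a^2D$ if $i$ is not clean, or if $j$ is not clean and $\tau_i\le\tau_j$.

In the remaining case, $j$ is not clean and $\tau_i>\tau_j$. Then

$$\tau_i^{-2q}\sigma_i^2\le\sigma_i^{2/p}\tau_i^{-2q^2/p}\le\sigma_i^{2/p}\tau_j^{-2q^2/p},$$

and hence

$$Q_{iji}\le a^qd_{ji}^{1/p}(\tau_j^r)^{q/p}\le\theta^{-2}a^qD.$$

*Conclusion.* For fixed $\theta$, every $Q_{ijk}$ is thus at most $C\delta+o(1)D$ as $a\to0$, uniformly in $\sigma$. The only exceptions are the terms $Q_{iji}$ with both $i$ and $j$ clean, which obey equation 3.8 up to $C\delta$.

For such a pair, put $u=d_{ij}^{1/p}$ and $v=d_{ji}^{1/p}$. As $\theta\to0$, the vectors $g_i$ and $g_j$ approach coordinate vectors. By lemma 1 and equations 3.5 and 3.8, the two main terms and the two exceptional terms together contribute at least $c(d_{ij}+d_{ji})-C\delta$, once $\theta$ is small. For every other pair, the main terms alone contribute at least $c(d_{ij}+d_{ji})$, because the $\alpha_k$ are bounded below.

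Choosing first $\theta$ and then $a$ proves equation 3.3. The same bounds prove equation 3.4. ∎

**Remark 1.** For two sources with gaussian innovations, the exponent $p$ gives a global Lyapunov function of the averaged equation $\dot G=-\bar FG$. Put $u=G_{11}G_{12}$, $v=G_{21}G_{22}$, and $\Pi=G_{11}G_{22}+G_{12}G_{21}$. If the output covariance $\Sigma$ has positive diagonal, then $\bar F_{ij}=c\Sigma_{ii}^{-q}\Sigma_{12}$, and

$$\frac d{dt}(|u|^p+|v|^p)=-cp\,\Pi\Sigma_{12}\{\psi_0(u/\Sigma_{11})+\psi_0(v/\Sigma_{22})\}\le0.$$

The sign follows from the identity $u\Sigma_{22}+v\Sigma_{11}=\Pi\Sigma_{12}$. This fact is not needed below.

## 4 Nonholonomicity and Corrected Lyapunov Functions

Let $e=(i,j)$ range over the $N=n^2-n$ off-diagonal positions. For a matrix $Z$ with zero diagonal, the change $G\mapsto(I+Z)G$ is, to first order,

$$dX=Z+\operatorname{off}(ZX)-X\operatorname{diag}(ZX),\qquad d\ell_i=(ZX)_{ii},$$

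where off and diag denote the off-diagonal and diagonal parts. The admissible directions of learning are therefore the vector fields

$$L_e=\partial_e+\sum_{e'}b_{ee'}(X)\,\partial_{e'}+X_{ji}\frac{\partial}{\partial\ell_i},\qquad \partial_e=\frac{\partial}{\partial X_e}, \tag{4.1}$$

where the $b_{ee'}$ are polynomials that vanish at 0.

If the $b_{ee'}$ were zero, lemma 2 would supply the Lyapunov function

$$V_\delta(X)=\sum_ew_e\int_0^{X_e}\psi_\delta(z)\,dz.$$

These coefficients cannot be neglected. Correcting a very small $X_{13}$ dissipates only about $|X_{13}|^q|\bar F_{13}|$, but it moves $X_{12}$ at the rate $|X_{32}\bar F_{13}|$, which may be far larger. No smooth change of coordinates removes all such terms, because the $L_e$ do not commute.

We need a function whose derivative along $L_e$ vanishes on $\{X_e=0\}$, for every $e$ at once. Test functions with boundary conditions of this type are used in oblique derivative problems on domains with corners (Dupuis & Ishii, 1991). We construct ours by mollifying at a variable scale, in the manner of Whitney's extension method.

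Call $\omega$ a *modulus* if it is continuous, concave, and nondecreasing on $[0,\infty)$, with $\omega(0)=0$ and $\omega(1)=1$. Put

$$[h]_\omega=\sup_{z\ne z'}\frac{|h(z)-h(z')|}{\omega(|z-z'|)},\qquad \|h\|_\omega=\|h\|_\infty+[h]_\omega.$$

**Lemma 3.** *There is $\beta=\beta(N)>0$ with the following property. Let $B$ be an $N\times N$ matrix function on $\mathbb R^N$ with $\|B\|_\infty\le\beta$ and Lipschitz constant at most $K$. There is a linear map $S$ such that, for every modulus $\omega$ and every $g:\mathbb R^N\to\mathbb R^N$ with $\|g\|_\omega<\infty$, the function $u=Sg$ is $C^1$ and satisfies*

$$u(0)=0,\qquad\|u\|_\infty\le C\|g\|_\infty,\qquad\|\nabla u\|_\omega\le C\|g\|_\omega, \tag{4.2}$$

$$|(\nabla u+B\nabla u-g)_e(z)|\le C\|g\|_\omega\,\omega(|z_e|). \tag{4.3}$$

*Here $C$ depends only on $N$ and $K$.*

**Proof.** We first treat $B=0$. Let $\chi$ be a smooth function equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. For a scalar function $h$, let $H(z,\rho)$ be its mollification at scale $\rho$ by a fixed smooth, compactly supported kernel. For $j=1,2$, the derivatives of $H$ of order $j$ in $(z,\rho)$ are bounded both by $C[h]_\omega\omega(\rho)\rho^{-j}$ and by $C\|h\|_\infty\rho^{-j}$.

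Define a point $\hat z$ by $\hat z_{e'}=z_{e'}\{1-\chi(z_{e'}/\rho)\}$. It lies within $C\rho$ of $z$, and its derivatives of order $j$ are $O(\rho^{1-j})$. For $z_e\neq0$, take $\rho=|z_e|$ and put

$$R_eh(z)=z_e\chi(z_e)H(\hat z,\rho).$$

Put $R_eh=0$ on $\{z_e=0\}$. The chain rule gives $|R_eh|+|\nabla R_eh|\le C\|h\|_\infty$ and

$$\nabla R_eh=\{z_e\chi(z_e)\}'h(z)\,\mathbf 1_e+O\big([h]_\omega\omega(|z_e|)\big),\qquad
|\nabla^2R_eh|\le C\|h\|_\omega\frac{\omega(|z_e|)}{|z_e|}, \tag{4.4}$$

where $\mathbf 1_e$ is the $e$th coordinate vector. Hence $R_eh$ is $C^1$, with gradient $h\mathbf 1_e$ on $\{z_e=0\}$.

Consider two points at distance $d$. If both have $|z_e|<2d$, use the first estimate in equation 4.4. Otherwise the segment between them stays in $|z_e|\ge d$, and we use the second estimate and the fact that $\omega(\rho)/\rho$ is nonincreasing. In both cases the gradients differ by at most $C\|h\|_\omega\omega(d)$.

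For $e'\ne e$, the function $R_eh$ does not depend on $z_{e'}$ where $|z_{e'}|<|z_e|$. Thus $\partial_{e'}R_eh=0$ on $\{z_{e'}=0\}$. For a vector function $h$, it follows that $Rh=\sum_eR_eh_e$ satisfies

$$\partial_eRh=h_e\quad\text{on }\{z_e=0\},\quad\text{for every }e.$$

For general $B$, put $Mh=B\nabla Rh$. If $\beta$ is small, then

$$\|Mh\|_\infty\le\tfrac12\|h\|_\infty,\qquad[Mh]_\omega\le\tfrac12[h]_\omega+C\|h\|_\infty.$$

Therefore $h=\sum_{j\ge0}(-M)^jg$ converges in $\|\cdot\|_\omega$, with $\|h\|_\infty\le2\|g\|_\infty$ and $\|h\|_\omega\le C\|g\|_\omega$. It solves $h+Mh=g$.

Put $Sg=Rh$. Equation 4.2 follows. The function $(\nabla u+B\nabla u-g)_e$ vanishes on $\{z_e=0\}$ and has seminorm at most $C\|g\|_\omega$, which proves equation 4.3. ∎

We apply this correction to the Lyapunov function, to the scales, and to the cross talk itself.

**Lemma 4.** *There is $a\in(0,\min\{a_0,1/(2n)\}]$ for which the following functions exist. The estimates involving $L_e$ hold on $\mathcal N_a$.*

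*(a) For $0\le\delta\le a$, there is $U_\delta(X)$ with*

$$c\|X\|^p\le U_0\le C\|X\|^p,\qquad|U_\delta-U_0|\le C\delta^q.$$

*For $\delta>0$, its gradient is bounded by $C$ on $\|X\|\le1$ and has Lipschitz constant at most $C\delta^{q-1}$. For all amplitudes,*

$$\sum_e\bar F_eL_eU_\delta\ge cD-C\delta. \tag{4.5}$$

*(b) For each $i$, there is $\Theta_i$ with $|\Theta_i-\ell_i|\le C\|X\|^2$ and $|L_e\Theta_i|\le C|X_e|$ for all $e$.*

*(c) For each $e'$ and $0<\rho\le1$, there is $\Xi_{e',\rho}$ with $|\Xi_{e',\rho}-X_{e'}|\le C\rho$ and $|L_e\Xi_{e',\rho}|\le C|X_e|/\rho$ for all $e$.*

*The functions in (b) and (c) have bounded Lipschitz gradients.*

**Proof.** Put $\zeta(X)=\prod_e\chi(X_e/a)$ and $B=\zeta b$. Then $\|B\|_\infty\le Ca$, and the Lipschitz constant of $B$ is bounded independently of $a$. Lemma 3 therefore applies when $a$ is small.

For (a), put $g^\delta=-B\nabla V_\delta$ and $U_\delta=V_\delta+Sg^\delta$. We have $[B]_{\omega_\delta}\le Ca^{1-q}$ and $[\nabla V_\delta]_{\omega_\delta}\le C$. Also $|\nabla V_\delta|\le Ca^q$ on the support of $B$. Hence $\|g^\delta\|_{\omega_\delta}\le Ca$, and equation 4.3 gives

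$$|L_eU_\delta-w_e\psi_\delta(X_e)|\le Ca\,\omega_\delta(|X_e|).$$

For small $a$, lemma 2 now gives equation 4.5.

The gradient bounds follow from equation 4.2 and $\omega_\delta(z)\le\delta^{q-1}z$. Since $\|g^\delta-g^0\|_\infty\le C\delta^q$ and $S$ is linear, $|U_\delta-U_0|\le C\delta^q$. Finally, $Sg^0$ and its gradient vanish at 0, so $|Sg^0|\le Ca\|X\|^p$. For small $a$, this gives the bounds on $U_0$.

For (b), use the modulus $\omega(z)=z$. Take $g_{(i,j)}=-\zeta X_{ji}$ for the positions in row $i$, take the other components to be zero, and put $\Theta_i=\ell_i+Sg$. Again $Sg$ and its gradient vanish at 0.

For (c), apply lemma 3 with the same modulus to the matrix $B(\rho z)$ and the data $g_e(z)=-1\{e=e'\}-B_{ee'}(\rho z)$. Put $\Xi_{e',\rho}=X_{e'}+\rho\,(Sg)(X/\rho)$. ∎

## 5 Stability Analysis

We can now treat the on-line algorithm directly. Put

$$\Gamma=\sum_{t\ge0}\eta_t^{(4+r)/(2+r)}.$$

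**Theorem 1.** *Assume A1 through A3. There are $\varepsilon,C>0$, depending only on $n$, $r$, and the law of $\xi$, with the following property. If $\|X(0)\|\le\varepsilon$ and $\Gamma\le\varepsilon$, then for every envelope the following statements hold together with probability at least $1-C\sqrt\Gamma$.*

*(a) For all $t$,*

$$\|X(t)\|^p+\|\ell(t)\|\le C\big(\|X(0)\|^p+\Gamma^{q/3}\big). \tag{5.1}$$

*(b) $W(t)$ converges to a finite nonsingular matrix $W(\infty)$.*

*(c) The total interference $\sum_t\eta_t\sum_{i\ne k}\sigma_k(t)^2X_{ik}(t)^2$ is bounded by the right side of equation 5.1. For every source $k$ with*

$$\sum_t\eta_t\sigma_k(t)^2=\infty, \tag{5.2}$$

*the $k$th column of $W(\infty)A$ is a nonzero multiple of the $k$th coordinate vector.*

**Proof.** Let $\delta_t$ be the largest integer power of 2 not exceeding $\eta_t^{1/(2-q)}$. Since $(4+r)/(2+r)=(3-q)/(2-q)$,

$$\sum_t\eta_t\delta_t\le\Gamma,\qquad\sum_t\eta_t^2\delta_t^{q-1}\le2\Gamma,\qquad\delta_0\le\Gamma^{1/3}. \tag{5.3}$$

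We take $\varepsilon$ small enough that $\delta_0\le a$.

Let $T$ be the first time at which $G(t)\notin\mathcal N_a$, and put

$$Z_t=\eta_tF[y(t)]1\{t<T\},\qquad\bar Z_t=E[Z_t\mid\mathcal F_t].$$

By A2, $E[\|Z_t\|^2\mid\mathcal F_t]\le C\eta_t^2$. For $t<T$, the amplitudes $e^{\ell_k}\sigma_k(t)$ lie in $[0,2]$, so section 3 applies. Let $D_t$ be the dissipation at time $t$, computed with $\delta=\delta_t$.

Let $\Phi$ be any function of lemma 4. For $G\in\mathcal N_a$ and small $Z$, Taylor's formula gives

$$\Phi((I-Z)G)-\Phi(G)=-\sum_eZ_eL_e\Phi(G)+O(K_\Phi\|Z\|^2). \tag{5.4}$$

Here $K_\Phi=\delta^{q-1}$ for $U_\delta$, $K_\Phi=1$ for $\Theta_i$, and $K_\Phi=1/\rho$ for $\Xi_{e',\rho}$.

Consider the martingales with increments

$$\sum_e(Z_t-\bar Z_t)_eL_e\Phi(G(t)),\qquad\Phi=U_{\delta_t},\Theta_1,\dots,\Theta_n. \tag{5.5}$$

Their second moments are at most $C\Gamma$. Let $\Omega$ be the event that these $n+1$ martingales never exceed $\Gamma^{1/4}$ in absolute value and that $\sum_t\delta_t^{q-1}\|Z_t\|^2\le\Gamma^{1/2}$. By the inequalities of Doob and Markov, $\Pr(\Omega)\ge1-C\sqrt\Gamma$. On $\Omega$ we have $\|Z_t\|\le\Gamma^{1/4}$, so equation 5.4 applies to every step $t<T$.

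Sum equation 5.4 with $\Phi=U_{\delta_t}$, and use equations 4.5 and 5.3. The sequence $\delta_t$ is dyadic and nonincreasing, so its changes cost at most $C\delta_0^q$ in total. Put $\mathcal E=\|X(0)\|^p+\Gamma^{q/3}$. On $\Omega$, for every finite $t\le T$, we obtain

$$\|X(t)\|^p+\sum_{t'<t}\eta_{t'}D_{t'}\le C\mathcal E. \tag{5.6}$$

Since $|X_e|\le\omega_\delta(|X_e|)$, equation 3.4 and lemma 4b give

$$\Big|\sum_e(\bar Z_t)_eL_e\Theta_i\Big|\le C\eta_t(D_t+\delta_t),\qquad t<T. \tag{5.7}$$

Summing equation 5.4 for $\Theta_i$ therefore gives $|\ell_i(t)|\le C\mathcal E$ for $t\le T$. When $\varepsilon$ is small, these bounds are incompatible with an exit from $\mathcal N_a$. Thus $T=\infty$ on $\Omega$, which proves (a).

Next take $\Phi=\Xi_{e',\rho}$ with $\rho=1,1/2,1/3,\dots$. Equation 5.7 holds for this function with $C/\rho$ in place of $C$, so its drift is absolutely summable on $\Omega$. Its remainders in equation 5.4 are also summable, and its martingale is bounded in $L^2$. Hence $\Xi_{e',\rho}(X(t))$ converges almost surely on $\Omega$. It follows that

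$$\limsup_tX_{e'}(t)-\liminf_tX_{e'}(t)\le2C\rho$$

for all these $\rho$, so $X(t)$ converges. The same reasoning shows that each $\Theta_i$ converges, and hence so does $\ell(t)$. Every matrix in $\mathcal N_a$ is nonsingular, which proves (b).

Finally, $D_t\ge c\sum_{i\ne k}\sigma_k(t)^2X_{ik}(t)^2$, so equation 5.6 bounds the total interference. Under condition 5.2, the limit of $X_{ik}(t)$ must be zero for every $i\ne k$. This proves (c). ∎

Condition 5.2 concerns one source at a time. The sources need not take turns, and one may be arbitrarily louder than another.

**Corollary.** *Suppose there are only $m<n$ sources, with an $n\times m$ mixing matrix $A_0$. Assume A1 through A3 and condition 5.2 for these sources. Let $W(0)$ be nonsingular, and let $W(0)A_0$ have unit diagonal and sufficiently small other entries. If $\Gamma$ is sufficiently small, then with probability at least $1-C\sqrt\Gamma$ the matrix $W(t)$ has a nonsingular limit. In the limit, the first $m$ outputs are the scaled sources and the other $n-m$ outputs vanish.*

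**Proof.** Append to $A_0$ the last $n-m$ columns of $W(0)^{-1}$, and give the new sources amplitude zero. Their innovation laws do not affect the algorithm, so we choose two-component gaussian scale mixtures with $\kappa$ large enough for A3. Now apply theorem 1. ∎

## 6 Necessity of the Conditions

Throughout this section, $n=2$.

**6.1 The Activation Function.** We drop A1 through A3, allow any finite bound on the amplitudes, and give the two independent innovations the same law, with mean 0 and variance 1.

Say that an envelope *destabilizes* the algorithm if there is $\varepsilon_0>0$ with the following property. There are initial matrices $G(0)$ arbitrarily close to $I$, each with a number $\mathcal T<\infty$, such that under a constant learning rate $\eta$,

$$\Pr\{\|X(\lfloor\mathcal T/\eta\rfloor)\|>\varepsilon_0\}\to1\qquad(\eta\to0).$$

Over this horizon, $\sum_t\eta^\gamma\to0$ for every $\gamma>1$. Destabilization therefore rules out a bound such as equation 5.1.

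**Theorem 2.** *In each of the following cases, some deterministic periodic envelope with two values, both having positive entries, destabilizes the algorithm.*

*(a) The function $\varphi$ is odd, nondecreasing, and of polynomial growth, and it is not almost everywhere equal to $c|y|^{r-1}\operatorname{sgn}y$ for any $c\ge0$ and $1\le r\le2$. The innovation law is the equal mixture of $N(0,1-\beta)$ and $N(0,1+\beta)$, for any sufficiently small $\beta>0$.*

*(b) The function $\varphi$ is odd and $C^1$, its derivative has polynomial growth, and $y\varphi(y)>0$ for $y\ne0$. Either $\varphi'(y)<\varphi'(0)$ for all $y\ne0$, or $\varphi'(0)=0$. The innovation law is any law with all moments finite.*

**Proof.** For fixed positive amplitudes, the mean update is $C^1$ near $G=I$ and vanishes on diagonal matrices. Its derivative at $I$ with respect to $(X_{12},X_{21})$ is

$$H(\sigma)=\begin{pmatrix}\nu(\sigma_1)\sigma_2^2&m(\sigma_1)\sigma_1^2\\ m(\sigma_2)\sigma_2^2&\nu(\sigma_2)\sigma_1^2\end{pmatrix},\qquad
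\nu(z)=E\varphi'(z\xi),\quad m(z)=\frac{E[\varphi(z\xi)\xi]}z. \tag{6.1}$$

In case (a), $\varphi'$ is understood as a measure.

It suffices to find a positive combination of $H(\sigma')$ and $H(\sigma'')$ with negative determinant. Indeed, we may take its weights to be rational and alternate $\sigma'$ and $\sigma''$ in that proportion. The averaged equation then has a positive eigenvalue at $I$. By the strong unstable manifold theorem (Hirsch, Pugh, & Shub, 1977), it has a nonconstant solution that tends to $I$ in backward time. This solution has $X\ne0$, since diagonal matrices are equilibria.

As $\eta\to0$, the algorithm follows the averaged equation in probability on every finite time interval (Kushner & Yin, 2003). Here this follows by grouping the updates into periods and applying the inequalities of Doob and Gronwall. Starting far back on the solution gives destabilization.

*Case (a).* First let $\xi$ be gaussian. Then $\nu=m>0$, and $H(\sigma)$ is the product of the column $(m(\sigma_1),m(\sigma_2))^T$ and the row $(\sigma_2^2,\sigma_1^2)$. Put $J(z,\rho)=m(z)/m(\rho z)$. For $\sigma'=(z',\rho'z')$ and $\sigma''=(z'',\rho''z'')$, the determinant of $H(\sigma')+H(\sigma'')$ has the sign of

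$$\{J(z',\rho')-J(z'',\rho'')\}(\rho'-\rho'').$$

Suppose that this is never negative. By continuity, $J$ is then independent of $z$ and nondecreasing in $\rho$. Thus $m/m(1)$ is multiplicative, and $m(z)=cz^{r-2}$ with $r\le2$. Since $\varphi$ is nondecreasing, so is $zm(z)$, and therefore $r\ge1$.

The integrals $\int_0^\infty y\varphi(y)e^{-y^2/2z^2}dy$ determine $\varphi$ almost everywhere, by uniqueness of the Laplace transform. Hence $\varphi$ is one of the excluded power laws, a contradiction. Some determinant is therefore negative, and by continuity it stays negative for small $\beta$.

*Case (b), with $\varphi'(y)<\varphi'(0)$.* Here $\nu(1)<\varphi'(0)$, and both $m(z)$ and $\nu(z)$ tend to $\varphi'(0)>0$ as $z\to0$. Choose $z$ with $m(z)>\nu(1)$. As $\rho\to0$,

$$\rho^{-2}H(\rho^2,\rho)\to H_0=\varphi'(0)\begin{pmatrix}1&0\\1&0\end{pmatrix}.$$

Moreover,

$$\det\{H(z,1)+KH_0\}=\det H(z,1)+K\varphi'(0)z^2\{\nu(1)-m(z)\},$$

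which is negative for large $K$. Fix such a $K$, and take $\rho$ small.

*Case (b), with $\varphi'(0)=0$.* As $\rho\to0$, the determinant of $H(1,\rho)+H(\rho,1)$ tends to $-m(1)^2<0$. ∎

**Remark 2.** Case (b) covers $\tanh y$ and $y^3$. It also covers the regularized activation $y/(|y|^{3/2}+\epsilon)$ used in the simulations of Amari et al. (2000). The linear activation, which is excluded in case (a), only decorrelates stationary sources. Theorem 2 concerns the worst case, and its envelopes modulate the two sources jointly. It does not say that these activations fail on typical signals.

**6.2 The Learning Rate.** The usual requirement on the size of the steps in stochastic approximation is $\sum_t\eta_t^2<\infty$ (Robbins & Monro, 1951). For the sign activation, theorem 1 uses $\sum_t\eta_t^{5/3}$ instead. This is unavoidable, because an envelope can rectify the sampling noise in the manner of a Brownian ratchet (Reimann, 2002).

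**Theorem 3.** *Let $\varphi=\operatorname{sgn}$, and let the innovations be bounded and satisfy A2. There are $\theta,\eta^*>0$ with the following property. Let $\eta_t\le\eta^*$ be nonincreasing, with $\sum_t\eta_t^{5/3}=\infty$, and take the envelope*

$$\sigma_1(t)=\theta\eta_t^{1/3}\,1\{X_{12}(t)\ge0\},\qquad\sigma_2(t)=1. \tag{6.2}$$

*Then $G(t)$ leaves $\mathcal N_{1/2}$ almost surely, even if $G(0)=I$.*

**Proof.** On $\mathcal N_{1/2}$, put

$$(u,v,\Pi)=\frac{(X_{12},\ X_{21},\ 1+X_{12}X_{21})}{1-X_{12}X_{21}}.$$

Thus $u=G_{11}G_{12}/\det G$, $v=G_{21}G_{22}/\det G$, and $3/5\le\Pi\le5/3$. One step of equation 2.2 gives

$$\Delta u=-\eta\Pi F_{12}+O(\eta^2),\qquad\Delta v=-\eta\Pi F_{21}+O(\eta^2).$$

Write $\rho=\theta\eta^{1/3}\le1$. Equation 3.1 gives constants $c_0,C_0>0$, independent of $\theta$ and $\eta$, such that

$$\begin{aligned}
u\ge0:&\qquad\Pi\bar F_{21}\ge c_0u-C_0\rho^2,&&\Pi\bar F_{12}\le C_0(u/\rho+\rho),\\
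u<0:&\qquad\Pi\bar F_{21}\ge-C_0|u|,&&\Pi\bar F_{12}\le-c_0.
\end{aligned} \tag{6.3}$$

When $u\ge0$, we also have $|F_{12}|=|y_2|$ almost surely. Hence $E[(\Delta u)^2\mid\mathcal F_t]\ge c\eta^2$ for small $\eta$.

Put $\beta=\min\{c_0/(4C_0),1/2\}$, $K=2(2C_0+1)/c_0$, and $u^-=\max(-u,0)$. Define

$$\Phi_\rho=-v+\beta\rho u+\beta K\rho^3\log\big(1+e^{u/(K\rho^2)}\big)-\frac{C_0}{2c_0}(u^-)^2.$$

Then $\partial_u\Phi_\rho-(C_0/c_0)u^-$ lies between $\beta\rho$ and $2\beta\rho$. The conditional mean increment of $\Phi_\rho$ is at least

$$\eta\Pi(\bar F_{21}-\bar F_{12}\,\partial_u\Phi_\rho)+\mathcal G-C\eta^2, \tag{6.4}$$

where $\mathcal G\ge0$ is the expected Taylor remainder of the convex logarithmic term. We show that the first two terms sum to at least $\eta\rho^2$.

If $u<0$, equation 6.3 bounds the first term below by $c_0\beta\eta\rho$. This exceeds $\eta\rho^2$ for small $\rho$.

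If $u\ge0$, the first term is at least $\eta(c_0u/2-2C_0\rho^2)$. This is at least $\eta\rho^2$ when $u\ge K\rho^2$.

There remains the range $0\le u<K\rho^2$. For small $\eta$ we have $|\Delta u|\le K\rho^2$, so along the step the logarithmic term has second derivative at least $c\beta/(K\rho)$. Hence

$$\mathcal G\ge\frac{c\beta\eta^2}{K\rho}=\frac{c\beta}{K\theta^3}\,\eta\rho^2.$$

For small $\theta$, this is at least $(2C_0+1)\eta\rho^2$, as required.

Choosing first $\theta$ and then $\eta^*$, we conclude that expression 6.4 is at least $\tfrac12\theta^2\eta^{5/3}$ throughout $\mathcal N_{1/2}$.

Both $\Phi_\rho$ and $\partial\Phi_\rho/\partial\rho$ are bounded near $\mathcal N_{1/2}$, uniformly for $0<\rho\le1$. Since $\rho$ is nonincreasing in time, its changes have a bounded total effect. Summing up to the exit time $T$ gives

$$E\sum_{t<T}\eta_t^{5/3}<\infty.$$

The full series diverges, so $T<\infty$ almost surely. ∎

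Bounded innovations satisfying both A2 and A3 are obtained by smoothly truncating the Laplace law far from the origin and rescaling. For such sources, the sign activation, and $\eta_t=\eta_0(t+1)^{-\gamma}$ with small $\eta_0$, the stability of theorem 1a holds for all envelopes exactly when $\gamma>3/5$. Rates with $1/2<\gamma\le3/5$ satisfy the Robbins–Monro conditions and still fail.

## 7 Conclusion

For power-law activations with $1\le r<2$, and under the assumptions of section 2, the stationary stability condition of the nonholonomic algorithm implies local stability under every bounded nonanticipating envelope. With small, suitably decreasing learning rates and with high probability, the scales converge although nothing constrains them. Persistently active sources are separated, and when all sources are persistently active, redundant outputs vanish. The power laws are singled out by this property, and for the sign activation the exponent in the learning rate condition is exact.

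The result is local, its constants depend on the number of outputs, and sensor noise is not treated. The envelope in theorem 3 uses feedback. We have not determined the best learning rate exponent for envelopes fixed in advance, or for $1<r<2$.
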